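# The 3/2 Law of Lock-in: Stagnation by Release Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lock-in model of Qiu et al. (2025), humans and a language model settle on a false belief when their trust matrix has spectral radius above one. Real models, however, are trained and released in separate phases. We ask how many changes of trust it takes to produce lock-in when no single phase exceeds that threshold. For a train-and-deploy cycle, the answer is $\log_{3/2}\log t$ changes by time $t$, sharp up to an additive constant. With $K$ changes, the worst-case mean squared error is of order $t^{-(2/3)^K}$, uniformly in $K$. We also find the exact worst-case rate in every network of spectral radius at most one whose links can be switched off, for every number of changes. Deleting links can raise the time that $N$ agents need to reach mean squared error $\varepsilon$ from order $\varepsilon^{-1}$ to order $\varepsilon^{-(3/2)^{N-1}}$. Without an amplifying loop, no longer delay is possible.

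## 1. Introduction

**Release Cycles.** Qiu et al. (2025) model the exchange of beliefs between a large language model (LLM) and its users by a trust matrix $W$. In their human-LLM example, the two sides listen to each other in every round. Their empirical evidence concerns something more intermittent: a few dates on which one model version replaced another. This suggests counting such dates. If trust changes only occasionally, and each regime would lead to the truth if left in place, how few changes can keep a population wrong forever?

**The 3/2 Law.** Very few suffice, for the following reason. In this model, an agent who retains its own belief has precision of order $T^2$ at time $T$. A listener who has added that agent's report in every round has precision of order $T^3$. Once it stops listening, its own evidence needs until time $T^{3/2}$ to catch up. If others listen to it in the meantime, the old belief is amplified again. We show that this relay is optimal, and make the following contributions:

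- **Counting Revisions (§3):** We determine the worst-case error after $K$ changes of trust, and the number of changes needed for permanent lock-in. The upper bounds hold even if trust depends on the data. For release cycles we obtain a phase diagram.

  > **The 3/2 Law:** Suppose training and deployment alternate at dates $T_{k+1}=\lceil T_k^{\beta}\rceil$, with $\beta>1$. If $\beta<3/2$, the population locks in, however weak the mutual trust. If $\beta>3/2$, it learns, however strong the trust. If $\beta=3/2$, the outcome is decided by the threshold $(N-1)\lambda_1\lambda_2=1$ of Qiu et al.

- **Stagnation Without Loops (§4):** When trust stays below a fixed matrix of spectral radius at most one, we give a formula for each agent's worst-case error exponent. The worst case is reached by withdrawing trust, one link at a time.

## 2. Related Work

**Lock-in and Double Counting.** The closest work is Qiu et al. (2025), whose dynamics we use. Their time-varying theorem concerns slowly changing primitive matrices with spectral radius bounded below by a constant greater than one. Every matrix in our theorems has spectral radius at most one. Repeated counting of the same evidence was studied earlier by DeMarzo et al. (2003) and Eyster & Rabin (2010). Rahimian & Jadbabaie (2015) connect it to the spectral radius, and Wang & Chazelle (2016) treat Gaussian updating on changing networks. Recent work on human-AI loops considers evolving norms (Tomašev et al., 2026), adaptive influence (Cui et al., 2026), and provenance (Huang et al., 2026). We know of no earlier bound on the number of trust changes that lock-in requires.

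**Slow Learning in Hierarchies.** Krishnamurthy & Rojas (2024) show that precision grows like $t^{1/(2^m-1)}$ in a chain of $m$ Kalman filters. Da Col & Rojas (2026) study this effect in hierarchical networks. Their exponents also shrink exponentially with depth, but the slowdown requires noise in communication. Here reports are exact, and the slowdown disappears when trust is constant. Our staged lower bounds are similar in spirit to Chazelle's (2014) construction for flocking.

**Switched Linear Systems.** It is classical that switching between stable matrices can produce growth (Jungers, 2009), and that limiting the number of switches can prevent it (Hespanha & Morse, 1999). Rothblum (1975) relates the Jordan structure of a nonnegative matrix to chains of its classes, and we borrow our notion of depth from him. Varney & Morris (2022) study marginal growth of products. Those works concern the size of a product, whereas we must compare its contribution with that of all later evidence. Our tool for this comparison, Lemma A.3, is an elementary relative of Turán's (1984) power-sum inequalities.

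## 3. Formal Model

### 3.1 Basic Setup

There are $N\ge2$ agents. In round $t\ge1$, agent $i$ receives an independent measurement $o_{i,t}\sim\mathcal N(\mu,1)$. Its private belief has precision $t$ and mean $\hat\mu_{i,t}$, the average of its measurements. Its aggregate belief has mean $\hat\nu_{i,t}$ and precision $q_{i,t}$. Starting from $q_1=\mathbf 1$ and $\hat\nu_1=\hat\mu_1$,

$$
\begin{aligned}
q_{t+1}&=(t+1)\mathbf 1+W(t)\,q_t,\\
\hat\nu_{t+1}\odot q_{t+1}&=(t+1)\hat\mu_{t+1}+W(t)(\hat\nu_t\odot q_t).
\end{aligned}\tag{1}
$$

Here $\odot$ is the entrywise product, and $W(t)_{ij}\ge0$ is the trust that $i$ places in $j$. Write $\mathrm{MSE}_{i,t}=\mathrm E(\hat\nu_{i,t}-\mu)^2$.

The population *learns* if $\hat\nu_{i,t}\to\mu$ almost surely for every $i$. It *locks in* if, almost surely, all the $\hat\nu_{i,t}$ converge to one common limit different from $\mu$. (Qiu et al. write $\hat\mu$ in their theorem statements, but their proof concerns $\hat\nu$. Private means always converge to $\mu$.)

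### 3.2 Trust Schedules and Revisions

A *schedule* is a sequence $W(1),W(2),\dots$. It may depend on the measurements in any measurable way, even on future ones. We call it *preset* if it is not random. A *revision* is a date $s\ge2$ with $W(s)\ne W(s-1)$. Let $K(t)$ be the number of revisions strictly before $t$.

Let $\|\cdot\|$ denote the maximum norm on vectors and the maximum absolute row sum on matrices. For an integer $m\ge1$ and a constant $G\ge1$, define

$$
\mathcal W(m,G)=\{A\in\mathbb R_{\ge0}^{N\times N}:\ \|A^n\|\le Gn^m\text{ for all }n\ge1\}.
$$

These matrices have spectral radius $\rho(A)\le1$. Conversely, by the Jordan form, every finite set of trust matrices with $\rho\le1$ lies in some $\mathcal W(N-1,G)$.

Our two examples alternate between two matrices. Fix integer dates $0=T_0<T_1<T_2<\cdots$ with $T_1\ge2$. *Phase $k$* consists of the rounds $T_{k-1}\le s<T_k$.

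**Example 3.1 (Human-LLM Release Cycle).** Agent 1 is an LLM and the others are humans. Given $\lambda_1,\lambda_2>0$, odd and even phases respectively use

$$
A_{\rm train}=\begin{pmatrix}1&\lambda_1\mathbf 1^{\top}\\0&I\end{pmatrix},
\qquad
A_{\rm deploy}=\begin{pmatrix}1&0\\\lambda_2\mathbf 1&I\end{pmatrix}.
$$

Everyone retains their previous belief. The LLM listens during training, and the humans listen during deployment. Both matrices satisfy $A^n=I+n(A-I)$, so $m=1$.

**Example 3.2 (Reversing Hierarchy).** Odd phases use the matrix with ones on and above the diagonal and zeros below it. Even phases use its transpose. Here $m=N-1$.

### 3.3 Conditions for Lock-in

We state the general result first. All proofs are in Appendix A.

**Theorem 3.3 (The Number of Revisions Needed for Lock-in).** *Let $\gamma=1+m/2$, and consider schedules with values in $\mathcal W(m,G)$.*

*(a) There is $C=C(N,G)$ such that, whenever a schedule has at most $K$ revisions before time $t$,*

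$$
\mathrm{MSE}_{i,t}\le C\,t^{-\gamma^{-K}}\quad\text{for all }i.
$$

*(b) If $K(t)-\log_\gamma\log t\to-\infty$ almost surely, the population learns.*

*Both statements are sharp in each of Examples 3.1 and 3.2:*

*(c) There is $c>0$, depending only on the example, such that for every $K\ge0$ and $t\ge1$ some preset dates give $K(t)\le K$ and*

$$
\mathrm{MSE}_{i,t}\ge c\,t^{-\gamma^{-K}}\quad\text{for all }i.
$$

*(d) For every constant $b$, some preset dates produce lock-in while $K(t)\le\log_\gamma\log t-b$ for all large $t$.*

Thus each revision can raise the effective sample size to the power $1/\gamma$, and can do no more harm than that. For release cycles, $\gamma=3/2$. Over all finite families of $N\times N$ trust matrices with spectral radius at most one, the worst value is $\gamma=(N+1)/2$.

The same estimates locate the transition for the release cycle.

**Corollary 3.4 (The 3/2 Law).** *In Example 3.1, let $T_1\ge2$ and $T_{k+1}=\lceil T_k^\beta\rceil$, where $\beta>1$. The population locks in if*

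$$
\beta<\tfrac32,\qquad\text{or}\qquad\beta=\tfrac32\ \text{ and }\ (N-1)\lambda_1\lambda_2>1.
$$

*In every other case it learns.*

Spacing out releases is therefore a weak safeguard in this model. Lock-in can occur even when the dates grow doubly exponentially.

## 4. Stagnation Without Loops

A release cycle still contains a loop, spread over two phases. We now ask how long an error can last when no loop amplifies it.

### 4.1 Setup

Fix a trust matrix $\overline W$ with $\rho(\overline W)\le1$, called the *ceiling*. We allow all schedules with $0\le W(s)\le\overline W$ entrywise.

Draw a link $j\to k$ when $\overline W_{jk}>0$. A *community* is a strongly connected component of this graph. It is *critical* if its principal submatrix has spectral radius one. For example, a community is critical if each member distributes total trust one within it. The *depth* $d_i$ of agent $i$ is one less than the largest number of critical communities met by a path starting at $i$. If no such path meets one, set $d_i=0$.

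Define

$$
\theta(d,K)=\min\Big\{\prod_{k=1}^K\frac{2}{2+m_k}:\ m_k\in\mathbb Z_{\ge0},\ \sum_{k=1}^Km_k\le d\Big\}.
$$

For $K\ge1$, concavity of the logarithm shows that the minimum splits $d$ as evenly as possible. In particular,

$$
\theta(d,0)=1,\qquad\theta(d,1)=\frac2{d+2},\qquad\theta(d,K)=(2/3)^d\ \text{ for }K\ge d.
$$

Set $\theta(d,\infty)=(2/3)^d$.

### 4.2 Results and Discussion

**Theorem 4.1 (Exact Rates Under a Trust Ceiling).** *There are $c,C>0$, depending only on $\overline W$, such that for all $i$, $t$ and $K\in\{0,1,\dots,\infty\}$,*

$$
c\,t^{-\theta(d_i,K)}\le\sup\mathrm{MSE}_{i,t}\le C\,t^{-\theta(d_i,K)}.
$$

*The supremum is over schedules under the ceiling with $K(t)\le K$. The lower bound is attained by a preset schedule that starts from a subnetwork of $\overline W$ and deletes one link at each revision.*

Say that a set of trust matrices has *no amplifying loop* if no finite product of its members has a diagonal entry above one. A report then never returns to its author with increased weight.

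**Corollary 4.2 (The Longest Stagnation Without Amplifying Loops).** *For a bounded set of $N\times N$ trust matrices with no amplifying loop, there is $C$ such that every schedule in the set satisfies*

$$
\mathrm{MSE}_{i,t}\le C\,t^{-(2/3)^{N-1}}.
$$

*For each $N$, the exponent is optimal.*

The extremal network is a chain in which each agent gives trust one to itself and to its predecessor. If the chain is left alone, mean squared error $\varepsilon$ is reached in $\Theta(\varepsilon^{-1})$ rounds. If its $N-1$ links are cut at the worst moments, the last agent needs $\Theta(\varepsilon^{-(3/2)^{N-1}})$ rounds. For eleven agents this exponent exceeds 57. A cut is harmful because the listener keeps its inflated confidence but loses the reports that were strong enough to correct it.

## 5. Limitations

**Perfect Retention.** The constructions use agents or communities that retain beliefs at full weight. If every $W(s)$ is multiplied by $1-\delta$, the weight of each measurement in a belief changes by a factor of at most two for $t\le1/(2\delta)$. The error lower bounds therefore survive up to that horizon. We do not claim permanent lock-in from such sparse revisions under forgetting.

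**Scope of the Model.** The value $3/2$ reflects the rule in (1) that an agent adds its whole private posterior in every round. The constants may depend strongly on $N$. We make no empirical claim about actual release dates.

## 6. Conclusion

In the trust-matrix model, permanent lock-in can be sustained by a number of revisions that grows like $\log\log t$, even though every regime is safe on its own. The sharp base of the outer logarithm is $3/2$ for a release cycle and $(N+1)/2$ in the worst case. Removing amplifying loops restores learning, but the time it takes can be doubly exponential in the number of agents.

## Impact Statement

These results concern a stylized model. They suggest that audits of human-AI feedback should follow evidence across model versions, since checking each phase separately can miss lock-in.

## A. Mathematical Proofs

Positive constants $c,C$ may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$.

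### A.1 General Estimates Under Time-Varying Trust

Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$. Let $S_s=s(\hat\mu_s-\mu\mathbf 1)$. Fix $i$ and $t$, and for $1\le s\le t$ define

$$
y_s=\frac{e_i^\top\Phi(t,s)}{q_{i,t}},\qquad a_s=y_s\mathbf 1,\qquad\ell_s=\max\{s,a_s^{-1/2}\}\in[1,\infty].
$$

Unrolling (1) gives $q_t=\sum_{s\le t}s\,\Phi(t,s)\mathbf 1$, and

$$
y_s=y_{s+1}W(s),\qquad\sum_{s\le t}s\,a_s=1,\qquad\hat\nu_{i,t}-\mu=\sum_{s\le t}y_sS_s.\tag{2}
$$

The first lemma shows that $\min_s\ell_s$ acts as a guaranteed sample size.

**Lemma A.1.** *For $L>0$, let $Z(L)=\sup_{s\ge1}\|S_s\|/\max\{s,L\}$. On any outcome where $\min_s\ell_s\ge L$,*

$$
|\hat\nu_{i,t}-\mu|\le2Z(L).
$$

*Moreover, $\mathrm EZ(L)^2\le8N/L$, and $Z(L)\downarrow0$ almost surely as $L\to\infty$.*

*Proof.* For $s<L$, we have $a_s\le L^{-2}$ and $\|S_s\|\le LZ(L)$. These dates contribute at most $Z(L)$ to the error in (2). The other dates contribute at most $Z(L)\sum_ss\,a_s=Z(L)$.

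Apply Doob's $L^2$ inequality to the martingale $S_{j,s}$ and to the reverse martingale $S_{j,s}/s$. This gives $\mathrm E\max_{s\le L}S_{j,s}^2\le4L$ and $\mathrm E\sup_{s\ge L}(S_{j,s}/s)^2\le4/L$. Summing over $j$ gives the moment bound. The limit follows from the strong law of large numbers. ∎

**Lemma A.2.** *Under a preset schedule, $\hat\nu_{i,t}$ is a nonrandom convex combination of measurements. If those made up to time $T$ have total weight at least $\phi$, then $\mathrm{MSE}_{i,t}\ge\phi^2/(NT)$. For $T\le t$, one may take $\phi=(\Phi(t,T)q_T)_i/q_{i,t}$. In particular, $\mathrm{MSE}_{i,t}\ge1/(Nt)$.*

*Proof.* The first claim follows from (2). The mean squared error is the sum of the squared weights, so Cauchy–Schwarz on the $NT$ early weights gives the bound. Finally, $(\Phi(t,T)q_T)_i/q_{i,t}=\sum_{s\le T}s\,a_s$ is the weight of the private means formed up to time $T$. ∎

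**Lemma A.3.** *There is $\kappa_0=\kappa_0(N)\in(0,1)$ with the following property. If $s\le r\le t$ and $W(v)=A$ for $s\le v<r$, where $\rho(A)\le1$, then $\ell_s\ge\kappa_0r$.*

*Proof.* Since $\ell_s\ge s\ge1$, we may assume $s<r/2$ and $r\ge4N$. There are at least $r/(8N)$ integers $p$ in $[r/(4N),r/(2N)]$. Fix one, and put $J=\lfloor(r-s)/p\rfloor$. Then $N\le J\le4N$. Consider

$$
z_j=a_{s+(J-j)p}=y_{s+Jp}(A^p)^j\mathbf 1,\qquad0\le j\le J.
$$

By Cayley–Hamilton, $z_j$ satisfies the recurrence of order $N$ given by the characteristic polynomial of $A^p$. All roots of this polynomial have modulus at most one, so the absolute values of its coefficients sum to at most $2^N$. Hence

$$
a_s=z_J\le2^{4N^2}\max_{j<N}z_j.
$$

For $j<N$, the date $s+(J-j)p$ exceeds $r-Np\ge r/2$. It has the form $s+lp$ with $1\le l\le4N$. Therefore

$$
a_s\le2^{4N^2}\sum_{\substack{1\le l\le4N\\ r/2<s+lp\le r}}a_{s+lp}.
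$$

Sum over $p$. For fixed $l$ the dates $s+lp$ are distinct, and (2) gives $\sum_{v>r/2}a_v\le2/r$. We obtain $a_s\le64N^2\,2^{4N^2}r^{-2}$. ∎

### A.2 Proof of Theorem 3.3(a) and (b)

Let $\kappa=\min\{\kappa_0,G^{-1/2}\}$. Suppose trust is constant on $[s,r)$, where $s\le r\le t$. We claim that for every $X>0$,

$$
\ell_r\ge X^\gamma\quad\Longrightarrow\quad\ell_s\ge\kappa X.\tag{3}
$$

If $r\ge X$, this follows from Lemma A.3. Otherwise $1\le r<X\le X^\gamma$, so the hypothesis forces $a_r\le X^{-2\gamma}=X^{-2-m}$. Then $a_s\le Gr^ma_r\le GX^{-2}$, which proves (3).

From the last revision up to time $t$, Lemma A.3 gives $\ell_s\ge\kappa t$. Apply (3) to each earlier interval of constant trust, moving backward. Since $\sum_{j\ge0}\gamma^{-j}\le3$,

$$
\min_s\ell_s\ge\kappa^3\,t^{\gamma^{-K(t)}}=\kappa^3\exp\big(\gamma^{\log_\gamma\log t-K(t)}\big),
$$

where the second form is for $t\ge2$. This holds on every outcome, so Lemma A.1 yields both (a) and (b). ∎

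### A.3 Proof of Theorem 3.3(c) and (d)

**Speakers.** Let $A_k$ be the matrix of phase $k$, and let $n_k=T_k-T_{k-1}$. We choose a set $H_k$ of *speakers* for each phase.

- In Example 3.1, they are the humans for odd $k$ and the LLM for even $k$.
- In Example 3.2, the speaker is agent $N$ for odd $k$ and agent $1$ for even $k$.

By symmetry, the members of each set always have equal precision. Put $f_{k,i}(n)=\sum_{j\in H_k}(A_k^n)_{ij}$. There is a constant $M\ge1$ such that, for all $n\ge1$,

$$
\begin{aligned}
(A_k^{n'}\mathbf 1)_i&\le Mf_{k,i}(n)&&\text{for all }i\text{ and }0\le n'\le n,\\
f_{k,i}(n)&\ge n^m/M&&\text{for }i\in H_{k+1},\\
f_{k,i}(n)&\le Mn^{m-1}&&\text{for }i\notin H_{k+1}.
\end{aligned}\tag{4}
$$

To check this in Example 3.1, let $g_k=(N-1)\lambda_1$ for odd $k$ and $g_k=\lambda_2$ for even $k$. A speaker has $f=1$ and row sum $1$. Any other agent has $f=g_kn$ and row sum $1+g_kn$.

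In Example 3.2, an agent whose index differs from the speaker's by $h$ has $f=\binom{n-1+h}{h}$ and row sum $\binom{n+h}{h}=(1+h/n)f$. Only the next speaker has $h=m$.

**One Phase.** For $k\ge1$, let $Q_k$ be the precision of the members of $H_{k+1}$ at time $T_k$. Let $Q_k'$ be the largest precision among the other agents at that time. Set

$$
\epsilon_k=M(Q_k'+T_{k+1}^2)/Q_k.
$$

For $t=T_k+n$ with $1\le n\le n_{k+1}$, we have

$$
q_t=A_{k+1}^nq_{T_k}+\sum_{s=T_k+1}^ts\,A_{k+1}^{t-s}\mathbf 1.\tag{5}
$$

The speakers' beliefs at time $T_k$ contribute exactly $f_{k+1,i}(n)Q_k$ to $q_{i,t}$. Bounding the other terms by (4) gives

$$
f_{k+1,i}(n)Q_k\le q_{i,t}\le(1+\epsilon_k)f_{k+1,i}(n)Q_k.\tag{6}
$$

Taking $n=n_{k+1}$, we deduce

$$
Q_{k+1}\ge\frac{n_{k+1}^m}{M}Q_k,\qquad
\epsilon_{k+1}\le\frac{M^3(1+\epsilon_k)}{n_{k+1}}+\frac{MT_{k+2}^2}{Q_{k+1}}.\tag{7}
$$

In the first phase, (4) gives

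$$
Q_1\ge\frac1M\sum_{s\le T_1}s(T_1-s)^m\ge cT_1^{m+2},\qquad Q_1'\le M^2T_1^{m+1}.\tag{8}
$$

**Lemma A.4.** *If $\sum_k\epsilon_k<\infty$, the population locks in. With $\phi=\prod_k(1+\epsilon_k)^{-1}>0$, we also have $\mathrm{MSE}_{i,t}\ge\phi^2/(NT_1)$ for all $i$ and $t$.*

*Proof.* A belief held at a time in $(T_k,T_{k+1}]$ is a convex combination of beliefs held at $T_k$ and later private means. By (6), the beliefs of $H_{k+1}$ at time $T_k$ have total weight at least $(1+\epsilon_k)^{-1}$. Iterating, measurements made up to $T_1$ have weight at least $\phi$. Lemma A.2 gives the error bound.

Almost surely, $R=\sup_{j,s}|\hat\mu_{j,s}-\mu|$ is finite, and all beliefs lie in $[\mu-R,\mu+R]$. Let $E_k$ be the convex hull of $\{\hat\nu_{j,T_k}:j\in H_{k+1}\}$. Every belief held in $(T_k,T_{k+1}]$ is within $2R\epsilon_k$ of $E_k$. By induction, every belief held after $T_k$ is within $2R\sum_{l\ge k}\epsilon_l$ of $E_k$.

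For odd $k$, the set $E_k$ is a single point. So all beliefs converge to a common limit. This is a limit of Gaussian variables with mean $\mu$ and variance at least $\phi^2/(NT_1)$. It is therefore a nondegenerate Gaussian, and differs from $\mu$ almost surely. ∎

**Choice of Dates.** For $\tau\ge16$ and $B\ge1$, put

$$
x_k=\tau^{\gamma^{k-1}},\qquad T_k=\lceil Bx_k\rceil.
$$

Then $x_{k+1}\ge4x_k$, $T_k\le2Bx_k$, and $n_k\ge Bx_k/2\ge B4^k$. Since $2\gamma=2+m$, we also have $x_{k+1}^2=x_1^2\prod_{j\le k}x_j^m$. By (7) and (8),

$$
Q_k\ge cB^{m+2}\Big(\frac{B^m}{2^mM}\Big)^{k-1}x_{k+1}^2,
\qquad\text{so}\qquad
\frac{T_{k+1}^2}{Q_k}\le\Big(\frac CB\Big)^k.
$$

The constants do not depend on $\tau$ or $B$. Now (8) gives $\epsilon_1=O(1/B)$, and (7) gives

$$
\epsilon_{k+1}\le\frac{M^3(1+\epsilon_k)}{B4^{k+1}}+M\Big(\frac CB\Big)^{k+1}.
$$

Fix $B$ sufficiently large, independently of $\tau$. Induction gives $\epsilon_k\le2^{-k}$ for all $k$. Lemma A.4 therefore applies with $\phi\ge1/e$.

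For (c), take $\tau=16\,t^{\gamma^{-K}}$. Then $T_{K+1}\ge t$, so $K(t)\le K$. Also $T_1\le32B\,t^{\gamma^{-K}}$, which gives the stated error.

For (d), observe that $T_k<t$ implies $k<1+\log_\gamma\log t-\log_\gamma\log\tau$. Choose $\tau\ge16$ with $\log_\gamma\log\tau\ge b+1$. ∎

### A.4 Proof of Corollary 3.4

Let $\Lambda=(N-1)\lambda_1\lambda_2$ and $\Pi_k=\prod_{j\le k}g_jn_j$. Since $T_k\ge2^{\beta^{k-1}}$, the series $\sum1/T_k$, $\sum T_k/T_{k+1}$ and $\sum1/n_k$ all converge. Consequently $\prod_{j\le k}n_j\asymp\prod_{j\le k}T_j$.

Multiplying the relations $T_{j+1}/T_j=T_j^{\beta-1}(1+O(1/T_j))$ gives $\prod_{j\le k}T_j\asymp T_{k+1}^{1/(\beta-1)}$. Hence

$$
\frac{T_{k+1}^2}{\Pi_k}\asymp\Lambda^{-k/2}\,T_{k+1}^{\,2-1/(\beta-1)}.\tag{9}
$$

These terms are summable exactly when $\beta<3/2$, or when $\beta=3/2$ and $\Lambda>1$.

For an agent in $H_{k+2}$, equation (5) and the identity $\sum_{j=1}^nj(n-j)=n(n^2-1)/6$ give

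$$
Q_{k+1}\ge g_{k+1}n_{k+1}\Big(Q_k+\frac{n_{k+1}^2-1}{6}\Big).
$$

Equivalently,

$$
\frac{Q_{k+1}}{\Pi_{k+1}}\ge\frac{Q_k}{\Pi_k}+\frac{n_{k+1}^2-1}{6\Pi_k}.\tag{10}
$$

Suppose (9) is summable. By (10), $Q_k\ge c\Pi_k$. For large $k$, (7) then bounds $\epsilon_{k+1}$ by $\epsilon_k/2$ plus a summable term. Thus $\sum\epsilon_k<\infty$, and Lemma A.4 gives lock-in.

Suppose (9) is not summable. Since $n_{k+1}/T_{k+1}\to1$, (10) gives $Q_k/\Pi_k\to\infty$. For $s\le T_k$,

$$
\|\Phi(T_k,s)\|\le\prod_{j\le k}(1+g_jn_j)\le C\Pi_k.
$$

For any $i$ and $t\in(T_k,T_{k+1}]$, (4) and (6) now give $a_s\le C\Pi_k/Q_k$ for all $s\le T_k$. It follows that

$$
\min_s\ell_s\ge\min\big\{T_k,\ c\sqrt{Q_k/\Pi_k}\big\}\longrightarrow\infty.
$$

By Lemma A.1, the population learns. ∎

### A.5 Upper Bounds in Theorem 4.1 and Corollary 4.2

Call a set of trust matrices *layered*, with constant $G\ge1$, if the agents can be assigned levels in $\{0,\dots,N-1\}$ so that:

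1. every matrix in the set has norm at most $G$;
2. no agent ever trusts an agent at a higher level;
3. at each level, every product of the corresponding diagonal blocks has norm at most $G$.

Every matrix in a layered set has spectral radius at most one.

**Proposition A.5.** *For a schedule in a layered set with $K(t)\le K$, and an agent $i$ at level $d$, we have $\min_s\ell_s\ge c\,t^{\theta(d,K)}$, where $c=c(N,G)$.*

*Proof.* Let $a_s^h$ be the sum of the entries of $y_s$ at level $h$. It vanishes for $h>d$. Put $\ell_s^h=\max\{s,(a_s^h)^{-1/2}\}$. Then $\ell_s^h\ge\ell_s\ge N^{-1/2}\min_{h'}\ell_s^{h'}$, so it suffices to bound each $\ell_s^h$.

Unrolling $y_s=y_{s+1}W(s)$ at level $h$ gives, for $s\le r\le t$,

$$
a_s^h\le Ga_r^h+G^2\sum_{v=s+1}^r\sum_{h'>h}a_v^{h'}.\tag{11}
$$

*Case $K\ge d$.* We prove $\min_s\ell_s^h\ge c\,t^{(2/3)^{d-h}}$ by downward induction on $h$, without using the bound on revisions.

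For $h=d$, set $X=t/2$. For $h<d$, induction supplies $L=c\,t^{(2/3)^{d-h-1}}\le t$ such that $\ell_v^{h'}\ge L$ for all $v$ and all $h'>h$. In that case set $X=L^{2/3}/4$.

If $s\ge X$, then $\ell_s^h\ge X$. Otherwise $X>1$, and $[X,2X]$ contains at least $X/2$ integers, all at most $t$. By (2), one of them, say $r$, has $a_r\le2X^{-2}$.

Use this $r$ in (11). For $h=d$, the double sum vanishes. For $h<d$, we have $r\le2X<L$, so each of its terms is at most $L^{-2}=X^{-3}/64$, and there are at most $2NX$ terms. In both cases $a_s^h\le CX^{-2}$. Hence $\ell_s^h\ge cX$, completing the induction.

*Case $K<d$.* Downward induction on $h$ in (11) gives

$$
a_s^h\le C\sum_{h'=h}^dr^{h'-h}a_r^{h'}\qquad(s\le r\le t).\tag{12}
$$

Suppose trust is constant on $[s,r)$, and $\ell_r^{h'}\ge X^{1+(h'-h)/2}$ for all $h\le h'\le d$. If $r\ge X$, Lemma A.3 gives $\ell_s^h\ge\kappa_0X$. If $r<X$, then $a_r^{h'}\le X^{-2-(h'-h)}$, and (12) gives $a_s^h\le CX^{-2}$. We conclude that

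$$
\ell_s^h\ge c\min_{h\le h'\le d}\big(\ell_r^{h'}\big)^{2/(2+h'-h)}.
$$

On the last interval of constant trust, $\ell_s^h\ge\kappa_0t$. By the definition of $\theta$,

$$
\theta(d-h,k+1)=\min_{h\le h'\le d}\frac{2}{2+h'-h}\,\theta(d-h',k).
$$

Induction on $k$ therefore gives $\ell_s^h\ge c\,t^{\theta(d-h,k)}$ on the $k$-th interval before the last. There are fewer than $N$ steps, and $\theta$ is nonincreasing in both arguments. The claim follows. ∎

By Lemma A.1, both upper bounds follow once we check that the relevant sets are layered.

**Matrices Under a Ceiling.** Assign level $d_j$ to agent $j$. Depth does not increase along links. It strictly decreases from one critical community to another, so a path inside one level meets at most one critical community.

The powers of a critical block are bounded, because Perron–Frobenius gives it a positive eigenvector with eigenvalue one. The powers of every other community's block are summable. Group the walks inside a level by the sequence of communities they visit. The total weight of each group, as a function of length, is bounded by a constant times a convolution of summable sequences with at most one bounded sequence. Thus each level's block of $\overline W$ has bounded powers. These powers dominate all products under the ceiling entrywise.

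**Sets With No Amplifying Loop.** Form the union of the graphs of all matrices in the set. Number its strongly connected components from $0$ so that links never lead upward, and use these numbers as levels.

For $j,k$ in one component, fix a possibly empty product $P$ with $P_{kj}>0$. Every product $F$ satisfies $F_{jk}P_{kj}\le(FP)_{jj}\le1$. Hence the diagonal blocks of all products are uniformly bounded. The set is layered, and $\theta(d,\infty)\ge(2/3)^{N-1}$. ∎

### A.6 Lower Bounds in Theorem 4.1 and Corollary 4.2

Write $d=d_i$. If $d=0$, if $K=0$, or if $t$ is bounded, the bound $\mathrm{MSE}_{i,t}\ge1/(Nt)$ suffices. Otherwise choose an optimal split in the definition of $\theta$ and discard its zero parts. Reducing $K$ if necessary, we have positive integers $m_1,\dots,m_K$ with sum $d$. Put $D_k=m_1+\dots+m_k$ and $D_0=0$.

**The Schedule.** Take a simple path from $i$ that meets critical communities $V_d,\dots,V_0$ in this order and ends on entering $V_0$. Keep the links of the path and the links inside these communities, with their weights from $\overline W$. Discard all others. For $h\ge1$, exactly one link now leaves $V_h$. Call it the *exit* of $V_h$.

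Define new dates by

$$
T_{K+1}=t,\qquad T_k=\big\lfloor T_{k+1}^{2/(2+m_k)}\big\rfloor\quad(1\le k\le K),\qquad T_0=1.
$$

For $1\le k\le K$, delete the exit of $V_{D_k}$ from date $T_k$ onward. Then $T_1\asymp t^{\theta(d,K)}$, and

$$
T_k^2\prod_{l=k}^KT_l^{m_l}\asymp t^2\qquad(1\le k\le K+1).\tag{13}
$$

**Total Precision.** The quantity $(\Phi(t,s)\mathbf 1)_i$ is the total weight of walks from $i$ whose successive steps use $W(t-1),\dots,W(s)$. Outside the $V_h$, a walk is forced and takes at most $N$ steps. Inside each $V_h$, matrix powers are bounded. So the walks with prescribed exit dates have total weight at most $C$.

If $D_{l-1}<h\le D_l$, a walk that uses the exit of $V_h$ has used the exit of $V_{D_l}$ by that step. Dates decrease along the walk, so the exit of $V_h$ is used before date $T_l$ or not at all. This leaves at most $T_l$ possibilities.

If $s\ge T_{k-1}$, no exit with $h\le D_{k-1}$ is used. Hence

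$$
(\Phi(t,s)\mathbf 1)_i\le C\prod_{l=k}^KT_l^{m_l}\qquad(T_{k-1}\le s\le T_k).
$$

Multiply by $s$ and sum. By (13), $q_{i,t}\le Ct^2$.

**Inherited Precision.** Let $u_h\le\mathbf 1$ be a positive eigenvector with eigenvalue one for the block $V_h$, extended by zeros. Every matrix $A$ in the schedule satisfies $Au_h\ge u_h$, so $A^nu_h$ is nondecreasing in $n$.

Let $A$ be the matrix on $[T_{k-1},T_k)$, where $k\le K$, and let $D_{k-1}<h\le D_k$. The exit of $V_h$ is intact, so every member of $V_h$ reaches $V_{h-1}$ within $N$ steps. Thus, for a constant $\eta>0$,

$$
A^Nu_{h-1}\ge u_{h-1}+\eta u_h.
$$

Iterating gives $A^{Np}u_{D_{k-1}}\ge\binom p{m_k}\eta^{m_k}u_{D_k}$. Therefore

$$
A^nu_{D_{k-1}}\ge c\,n^{m_k}u_{D_k}\qquad(n\ge Nd).\tag{14}
$$

Put $T=\lceil T_1/2\rceil$. Then $q_T\ge\sum_{s\le T}s\,u_0\ge\tfrac12T^2u_0$. For large $t$, we have $T_1-T\ge T_1/3\ge Nd$, and $T_k-T_{k-1}\ge T_k/3$ for $2\le k\le K+1$. Applying (14) in each phase and then (13) gives

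$$
\Phi(T_K,T)q_T\ge c\,T_1^2\Big(\prod_{k=1}^KT_k^{m_k}\Big)u_d\ge c\,t^2u_d.
$$

Under the final matrix $A$, agent $i$ still reaches $V_d$, so $(A^nu_d)_i\ge c$ for $n\ge N$. It follows that $(\Phi(t,T)q_T)_i\ge ct^2\ge cq_{i,t}$. Lemma A.2 now gives

$$
\mathrm{MSE}_{i,t}\ge c/T\ge c\,t^{-\theta(d,K)}.
$$

There are finitely many agents, paths and splits, so the constants depend only on $\overline W$. This proves Theorem 4.1.

Finally, take the ceiling with ones on the diagonal and the first subdiagonal, and zeros elsewhere. Products of matrices under it are triangular with diagonal entries at most one, so there is no amplifying loop. Each agent is a critical community, and $d_N=N-1$. Theorem 4.1 with $K=N-1$ shows that the exponent in Corollary 4.2 is optimal. ∎
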